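# A Paley–Wiener Theorem for Frequency-Domain Constraints on Nonlinear Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which bounded frequency weightings of a passivity, gain or negative imaginary (NI) inequality can be satisfied, for all inputs, by a causal nonlinear system of finite incremental gain. For these inequalities, and for a general class of rational multipliers, a weight $w$ admits such a system if and only if $\int\log w(\omega)/(1+\omega^2)\,d\omega>-\infty$. When the weight is supported in a bounded band, finite gain and Lipschitz continuity on finite horizons already force linearity, even for time-varying systems. Hence the finite-frequency NI class of Zhao, Chen and Khong contains no nonlinear system of this regularity. For systems of finite incremental gain we also bound the failure of superposition when a band inequality holds only approximately. The exponent in this bound is optimal up to a constant factor.

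## 1 Introduction

A linear time-invariant (LTI) system can be described one frequency band at a time. It may be passive in one band and have small gain in another, and such descriptions combine into feedback stability tests (Iwasaki & Hara, 2005; Griggs, Anderson & Lanzon, 2007). The negative imaginary (NI) theorem of Lanzon and Petersen (2008) is of this kind: a phase condition at intermediate frequencies is joined to separate conditions at zero and infinity (Khong, Petersen & Rantzer, 2018).

There has been a sustained effort to carry this reasoning over to nonlinear systems. Griggs, Anderson, Lanzon and Rotkowitz (2009) and Forbes and Damaren (2010) mix gain and passivity across frequency. As Chaffey (2022) observes, such properties are often hard to verify for nonlinear systems. For negative imaginariness, the candidates include counterclockwise (CCW) dynamics (Angeli, 2006), dissipativity (Ghallab & Petersen, 2022) and a Hilbert-transform inequality (van den Eijnden et al., 2025). Zhao, Chen and Khong (2021) asked which extension is the most natural. They proposed to impose the NI inequality on finite bands, and derived stability conditions from band-limited integral quadratic constraints (IQCs; Megretski & Rantzer, 1997). Their proposal raises a more basic question. How far can a quadratic constraint be localized in frequency before no nonlinear system satisfies it?

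This study answers the question for causal Lipschitz systems, bounded scalar weights and the separating multipliers of Definition 3, which include those of gain, passivity and negative imaginariness.

- For systems of finite incremental gain, the exact threshold is the Paley–Wiener condition on the weight (Theorem 1).
- On a bounded band, incremental stability is not needed. Finite gain with Lipschitz continuity on finite horizons forces linearity. So does time invariance with Lipschitz continuity on bounded sets, when the weight is positive exactly on an open band (Theorem 2).
- For systems of finite incremental gain, a small error in a band inequality allows only a small failure of superposition, measured by Laplace transforms at real points at or above the band edge (Theorem 3).

In particular, the systems covered by the main theorem of Zhao et al. (2021) are all linear, with local Lipschitz continuity read in the sense of Willems (1971). Their nonlinear example is not NI in their sense.

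The closest earlier results concern stop bands. Paley and Wiener (1934) showed that a nonzero causal LTI filter has none, and Han et al. (2026) give a counterpart for causal time-invariant functions of independent noise. Wise, Traganitis and Thomas (1977) study how memoryless nonlinearities widen the spectrum of a Gaussian input. Our constraints require no stop band and are met by many LTI systems. What they exclude is nonlinearity, with arbitrary memory. The analytic tools we use are classical and are credited where they appear.

Section 2 collects preliminaries, and Section 3 introduces weighted constraints and relates them to NI and CCW systems. The main results are stated and proved in Section 4. Section 5 gives examples and Section 6 concludes.

## 2 Notation and Preliminaries

### 2.1 Basic Notation

Let $\mathcal L_2(\mathbb R)$ be the space of square-integrable $\mathbb R^n$-valued signals, with norm $\|\cdot\|$. Let $\mathcal L_2$ be the subspace of signals that vanish for $t<0$. The unitary Fourier transform of $u$ is $\hat u$, and $u$ has *spectrum in* $E$ if $\hat u=0$ almost everywhere outside $E$. The truncation $\Gamma_T$ sets a signal to zero for $t>T$, with $\Gamma_\infty=I$, and $(S_\tau u)(t)=u(t-\tau)$. The componentwise absolute value is written $\operatorname{abs}$.

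The spaces $\mathcal H_\infty$, $\mathcal{RH}_\infty$ and $\mathcal{RL}_\infty$ have their usual meanings. An LTI system and its transfer function share a symbol. Integrals without limits are over $\mathbb R$.

**Definition 1 (Weights).** A *weight* is an even measurable function $w:\mathbb R\to[0,1]$ that is not almost everywhere zero. It is *Paley–Wiener* if
$$\int\frac{\log w(\omega)}{1+\omega^2}\,d\omega>-\infty .$$

We write $\|u\|_w^2=\int w|\hat u|^2d\omega$. For a set $F$ of measure $|F|$, we write $\|u\|_F^2=\int_F|\hat u|^2d\omega$. The following facts are classical (Paley & Wiener, 1934; Koosis, 1998; Partington, 2004).

**Lemma 1.** (a) If a nonzero, real or complex, square-integrable signal $x$ vanishes on a half-line, then $\int\log|\hat x|/(1+\omega^2)\,d\omega>-\infty$. In particular, $\hat x\ne0$ almost everywhere.

(b) A Paley–Wiener weight $w$ has a scalar outer factor $q\in\mathcal H_\infty$, positive on $(0,\infty)$, with
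$$|q(j\omega)|^2=w(\omega),\qquad \log q(\sigma)=\frac1{2\pi}\int\frac{\sigma\log w(\omega)}{\sigma^2+\omega^2}\,d\omega\quad(\sigma>0).$$
As an operator on $\mathcal L_2$, $q$ is injective and has dense range.

Part (a) of the next lemma is the Szegő–Krein prediction theorem (Dym & McKean, 1976). We include its short proof.

**Lemma 2.** (a) If the weight $b$ is not Paley–Wiener, then for all $u\in\mathcal L_2$ and $0<T<\infty$,
$$\inf\{\|u'\|_b:\ u'\in\mathcal L_2,\ \Gamma_Tu'=\Gamma_Tu\}=0 .$$

(b) Let $E$ be symmetric, $|E|>0$ and $T\in\mathbb R$. The truncations $\Gamma_Tx$ of signals with spectrum in $E$ are dense in $\Gamma_T\mathcal L_2(\mathbb R)$. For complex signals, $E$ need not be symmetric.

*Proof.* (a) Let $W$ be the self-adjoint operator on $\mathcal L_2(\mathbb R)$ with Fourier symbol $\sqrt b$. Suppose that $x\perp WS_T\mathcal L_2$. Then $Wx$ vanishes for $t>T$. Since $\log|\widehat{Wx}|\le\frac12\log b+|\hat x|$, Lemma 1(a) gives $Wx=0$, so $x\perp Wu$. Thus $Wu$ lies in the closure of $WS_T\mathcal L_2$, which is the claim.

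(b) An element of $\Gamma_T\mathcal L_2(\mathbb R)$ orthogonal to these truncations has a Fourier transform that vanishes on $E$. It is zero by Lemma 1(a). ∎

### 2.2 Nonlinear Systems

A *system* is a map $P:\mathcal L_2\to\mathcal L_2$ with $P0=0$ that is causal, meaning $\Gamma_TP=\Gamma_TP\Gamma_T$ for all $T$. It is *time-invariant* if $PS_\tau=S_\tau P$ for $\tau\ge0$. Throughout, *nonlinear* means not linear. For $0<T\le\infty$, put
$$\operatorname{Lip}_T(P)=\sup_{\Gamma_Tu\ne\Gamma_Tv}\frac{\|\Gamma_T(Pu-Pv)\|}{\|\Gamma_T(u-v)\|}.$$
By causality, this is nondecreasing in $T$.

**Definition 2 (Regularity).** A system $P$ is

- *stable* if $\|P\|:=\sup_{u\ne0}\|Pu\|/\|u\|<\infty$;
- *incrementally stable* if $\operatorname{Lip}_\infty(P)<\infty$;
- *locally Lipschitz* if $\operatorname{Lip}_T(P)<\infty$ for every finite $T$ (Willems, 1971);
- *Lipschitz on bounded sets* if it is Lipschitz on every ball of $\mathcal L_2$.

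The *superposition defect* of $P$ is
$$\Delta_P(u,v)=P(u+v)-Pu-Pv .$$
A stable system with $\Delta_P\equiv0$ is additive and continuous, and hence linear.

## 3 Frequency-Weighted Constraints

Let $\Pi\in\mathcal{RL}_\infty^{2n\times2n}$ be Hermitian on the imaginary axis, with $n\times n$ blocks $\Pi_{ik}$, and scaled so that $\|\Pi\|_\infty\le1$. For $y,u\in\mathbb C^n$, put
$$Q_\omega(y,u)=\begin{bmatrix}y\\u\end{bmatrix}^*\Pi(j\omega)\begin{bmatrix}y\\u\end{bmatrix}.$$
A system $P$ satisfies $\mathrm{IQC}(w\Pi)$ *with error* $\delta\ge0$ if
$$\int w(\omega)\,Q_\omega(\widehat{Pu},\hat u)\,d\omega\le\delta\|u\|^2,\qquad\forall u\in\mathcal L_2. \tag{1}$$
When no error is mentioned, $\delta=0$.

**Definition 3 (Separating Multipliers).** $\Pi$ is *separating* if $\Pi_{11}\ge0\ge\Pi_{22}$ and there exist $G,K\in\mathcal{RH}_\infty^{n\times n}$, with $K$ strictly proper, such that for almost all $\omega$,
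$$\begin{bmatrix}G\\I\end{bmatrix}^*\Pi\begin{bmatrix}G\\I\end{bmatrix}<0<\begin{bmatrix}I\\K\end{bmatrix}^*\Pi\begin{bmatrix}I\\K\end{bmatrix}. \tag{2}$$

The sign conditions are the usual ones of IQC theory. Condition (2) asks that $\Pi$ separate the two sides of at least one LTI feedback loop. Up to scaling, the following multipliers are separating.

| Property | $\Pi$ | $G$ | $K$ |
|---|---|---|---|
| gain at most $\alpha>0$ | $\operatorname{diag}(I,-\alpha^2I)$ | $0$ | $0$ |
| passivity | $-\begin{bmatrix}0&I\\I&0\end{bmatrix}$ | $I$ | $-\dfrac{I}{s+1}$ |
| negative imaginariness | $\dfrac1{1+\omega^2}\begin{bmatrix}0&j\omega I\\-j\omega I&0\end{bmatrix}$ | $\dfrac I{s+1}$ | $\dfrac I{s+1}$ |

For $\eta\in[0,1]$, the sign conditions give $Q_\omega(\eta Gx,x)\le\eta Q_\omega(Gx,x)$ and $Q_\omega(x,\eta Kx)\ge\eta Q_\omega(x,Kx)$. We therefore assume that $\|G\|_\infty,\|K\|_\infty\le1$.

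Let $\mu(\omega)$ be the minimum of $1$ and the moduli of all eigenvalues of the two matrices in (2). These matrices are bounded, and their determinants are nonzero rational functions. Hence $\mu$ is a Paley–Wiener weight, and
$$Q_\omega(Gx,x)\le-\mu|x|^2,\qquad Q_\omega(x,\eta Kx)\ge\eta\mu|x|^2\quad(0\le\eta\le1). \tag{3}$$

### 3.1 Relation to Finite-Frequency NI Systems

Zhao et al. (2021, Definition 7) call a stable system NI if
$$\operatorname{Re}\int_{\underline\Omega}^{\bar\Omega}\hat u^*\,j\omega\,\widehat{Pu}\;d\omega\ge0,\qquad\forall u\in\mathcal L_2, \tag{4}$$
for all sufficiently small $\underline\Omega>0$ and all sufficiently large $\bar\Omega$. For one band, (4) is $\mathrm{IQC}(w\Pi)$ with the third multiplier above. The weight is $(1+\omega^2)/(1+\bar\Omega^2)$ for $\underline\Omega<|\omega|<\bar\Omega$, and zero elsewhere.

### 3.2 Relation to CCW Dynamics

The CCW supply $\int u^T\dot y\,dt$ weights all frequencies equally. Among the weights of Definition 1, no other choice accommodates a smooth memoryless nonlinearity, such as a nonlinear spring.

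**Proposition 1.** Let $w$ be a weight, and let $\phi:\mathbb R^n\to\mathbb R^n$ be a nonlinear $C^1$ map with $\phi(0)=0$. Suppose that
$$\operatorname{Re}\int w\,\hat u^*\,j\omega\,\widehat{\phi(u)}\,d\omega\ge0$$
for all smooth $u$ with compact support in $(0,\infty)$. Then $w$ is constant almost everywhere. Conversely, for constant $w$, every gradient map $\phi$ gives equality.

*Proof.* Let $R$ be the skew-symmetric operator with symbol $j\omega w(\omega)$. The integral equals $-\langle Ru,\phi(u)\rangle$. It is invariant under shifts and changes sign under time reversal. It therefore vanishes for all test functions $u$ on $\mathbb R$.

Let $u$ be supported in $(0,\epsilon)$, and let the test function $v$ vanish on $[-\epsilon,\epsilon]$. Differentiating the identity at $u$ in the direction $v$ gives
$$0=\langle Rv,\phi(u)\rangle+\langle Ru,\phi'(0)v\rangle=\langle Rv,\psi(u)\rangle,\qquad\psi(x):=\phi(x)-\phi'(0)^Tx .$$
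Since $\phi$ is nonlinear, $\psi(a)\ne0$ for some $a$. Take $v=\psi(a)v_0$ with $v_0$ scalar, and let $u$ tend boundedly to $a\mathbf 1_{(0,\epsilon)}$. Then $\int_0^\epsilon Rv_0\,dt=0$.

As $Rv_0$ is continuous, $(Rv_0)(0)=0$ for every test function $v_0$ that vanishes near $0$. The convolution kernel of $R$ is thus supported at the origin, so $\omega w(\omega)$ is a polynomial. Since $w$ is bounded, it is constant.

For the converse, the integral is a multiple of $\int\dot u^T\phi(u)\,dt$, which vanishes when $\phi$ is a gradient. ∎

## 4 Main Results

We begin with weighted gain bounds, where the mechanism is easiest to see. The output weight plays no role in the answer.

**Proposition 2.** Let $a$ and $b$ be weights. There is a nonlinear incrementally stable system $H$ with
$$\|Hu\|_a\le\|u\|_b,\qquad\forall u\in\mathcal L_2,$$
if and only if $b$ is Paley–Wiener.

*Proof.* If $b$ is Paley–Wiener with outer factor $q$, take $Hu=\operatorname{abs}(qu)$.

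Suppose that $b$ is not Paley–Wiener, and let $L=\operatorname{Lip}_\infty(H)$. Fix $u,v\in\mathcal L_2$. By Lemma 2(a), there are $u_k,v_k$ that agree with $u,v$ on $[0,k]$ and satisfy $\|u_k\|_b,\|v_k\|_b\to0$. Their energies may be unbounded.

We use the following observation twice. If $x_k$ is bounded in $\mathcal L_2$ and agrees with $x$ on $[0,k]$, then $x_k\to x$ weakly, so $\|x\|_a\le\liminf\|x_k\|_a$.

First take $x_k=H(u_k+v)-Hu_k$. It satisfies $\|x_k\|\le L\|v\|$ and $\|x_k\|_a\le\|v\|_b+2\|u_k\|_b$. By causality and the observation,
$$\|H(u+v)-Hu\|_a\le\|v\|_b,\qquad\forall u,v\in\mathcal L_2. \tag{5}$$

Next take $x_k=\Delta_H(u,v_k)$, and group its terms in two ways:
$$x_k=[H(u+v_k)-Hv_k]-Hu=[H(u+v_k)-Hu]-Hv_k .$$
The first grouping gives $\|x_k\|\le2L\|u\|$. The second, with (5), gives $\|x_k\|_a\le2\|v_k\|_b\to0$. Hence $\|\Delta_H(u,v)\|_a=0$. The Fourier transform of $\Delta_H(u,v)$ thus vanishes on a set of positive measure, and Lemma 1(a) gives $\Delta_H(u,v)=0$. ∎

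The three main theorems follow. In each, $\Pi$ is a separating multiplier and $w$ is a weight. Their proofs occupy Sections 4.1–4.3.

**Theorem 1.** There exists a nonlinear incrementally stable system satisfying $\mathrm{IQC}(w\Pi)$ if and only if $w$ is Paley–Wiener. In that case the system can be chosen time-invariant.

**Theorem 2.** Let $w$ vanish outside $[-\Omega,\Omega]$, and let $P$ satisfy $\mathrm{IQC}(w\Pi)$. Then $P$ is linear under either of the following conditions.

(a) $P$ is stable and locally Lipschitz.

(b) $P$ is time-invariant and Lipschitz on bounded sets, and $\{w>0\}$ is open.

To measure nonlinearity on the time scale $1/\sigma$, put
$$\Lambda_\sigma x=\sqrt{2\sigma}\int_0^\infty e^{-\sigma t}x(t)\,dt,\qquad \nu_\sigma(P)=\sup_{(u,v)\ne0}\frac{|\Lambda_\sigma\Delta_P(u,v)|}{\|u\|+\|v\|}.$$
By uniqueness of Laplace transforms, a stable system is linear exactly when $\nu_\sigma(P)=0$ for all large $\sigma$.

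**Theorem 3.** Let $w$ vanish outside $[-\Omega,\Omega]$. For $\gamma\ge1$ and $0<\delta<1$, let $\mathcal P(\gamma,\delta)$ be the set of systems with $\operatorname{Lip}_\infty(P)\le\gamma$ that satisfy $\mathrm{IQC}(w\Pi)$ with error $\delta$. There are $c,C>0$, depending only on $\Pi$, $w$ and $\Omega$, such that for all $\sigma\ge\Omega$,
$$\tfrac13\,\delta^{2\Omega/\sigma}\ \le\sup_{P\in\mathcal P(\gamma,\delta)}\nu_\sigma(P)\ \le\ C\gamma\,\delta^{c\Omega/\sigma}.$$

**Remark 1.** Theorem 2(a) allows $\operatorname{Lip}_T(P)$ to grow arbitrarily fast with $T$. It covers every stable state-space model whose vector field and output map are globally Lipschitz. Part (b) also reaches vector fields of superlinear growth (Lemma 6).

### 4.1 Proof of Theorem 1

A loop transformation reduces a separating constraint to a gain bound.

**Lemma 3.** Let $P$ be locally Lipschitz and satisfy (1), with $\|P\|\le\gamma$ and $\gamma\ge1$. For $0<\eta\le1/(2\gamma)$, the equations
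$$y=Pu,\qquad u=z+\eta Ky$$
define a locally Lipschitz system $H_\eta:z\mapsto y$ with $\|H_\eta\|\le2\gamma$ and
$$\eta\|y\|_{w\mu}^2\le\int w\,\big(3|\hat y||\hat z|+|\hat z|^2\big)\,d\omega+4\delta\|z\|^2. \tag{6}$$
If $H_\eta$ is linear, so is $P$. If $\operatorname{Lip}_\infty(P)\le\gamma$, then $\operatorname{Lip}_\infty(H_\eta)\le2\gamma$.

*Proof.* The impulse response of $K$ is square integrable. Hence, for a constant $k$ and all $t\le T$,
$$|K(Pu-Pv)(t)|^2\le k\operatorname{Lip}_T(P)^2\int_0^t|u-v|^2d\tau .$$
Picard iteration and Gronwall's inequality give a unique solution on every $[0,T]$, which is causal and Lipschitz in $z$. From $\|\Gamma_Tu\|\le\|z\|+\frac12\|\Gamma_Tu\|$ we get $\|u\|\le2\|z\|$, and so $\|y\|\le2\gamma\|z\|$. The same estimate for differences proves the incremental bound.

The invertible linear map $(u,y)\mapsto(u-\eta Ky,y)$ takes the graph of $P$ onto that of $H_\eta$. So one is linear if the other is.

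Finally, (3) and $\|\Pi\|_\infty,\|K\|_\infty\le1$ give
$$Q_\omega(\hat y,\eta K\hat y+\hat z)\ge\eta\mu|\hat y|^2-2\sqrt2\,|\hat y||\hat z|-|\hat z|^2 .$$
Multiplying by $w$, integrating and using (1) yields (6). ∎

*Proof of Theorem 1.* Suppose that $w$ is not Paley–Wiener, and let $P$ be incrementally stable and satisfy $\mathrm{IQC}(w\Pi)$. Apply Lemma 3 with $\gamma\ge\operatorname{Lip}_\infty(P)$. Let $q$ be the outer factor of $\mu$, and put $z=qx$. Then $|\hat z|\le|\hat x|$ and
$$3|\hat y||\hat z|\le\frac\eta2\,\mu|\hat y|^2+\frac9{2\eta}|\hat x|^2 .$$
So (6) gives $\|H_\eta qx\|_{w\mu}\le(4/\eta)\|x\|_w$. By Proposition 2, with $a=\eta^2w\mu/16$ and $b=w$, the system $H_\eta q$ is linear. Since $q$ has dense range and $H_\eta$ is continuous, $H_\eta$ is linear. Hence so is $P$.

Conversely, let $w$ be Paley–Wiener, and now let $q$ be the outer factor of $w\mu$. Define
$$Pu=Gu+qr,\qquad r=\tfrac14\operatorname{abs}(qu).$$
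This system is time-invariant and incrementally stable. It is nonlinear because $Pu+P(-u)=2qr\ne0$ for $u\ne0$. By (3) and $w\le1$,
$$wQ_\omega(\widehat{Pu},\hat u)\le-|q\hat u|^2+3|q\hat u||\hat r|+|\hat r|^2 .$$
The integral of the right-hand side is at most $(-1+\frac34+\frac1{16})\|qu\|^2\le0$. ∎

### 4.2 Proofs of Theorem 2(a) and Theorem 3

Without incremental stability, the sequences $x_k$ in Proposition 2 need not be bounded. We replace the weak limits by estimates on three nested horizons. Write $B=[-\Omega,\Omega]$. The key fact is that a signal can be continued so as to suppress $B$ by a factor $e^{-\ell}$, at a cost of only $e^{O(\sqrt\ell)}$.

**Lemma 4.** For $u\in\mathcal L_2$ and $\ell,\tau>0$, there is $u'\in\mathcal L_2$ with $\Gamma_\tau u'=\Gamma_\tau u$ and
$$\|u'\|\le e^{\sqrt{8\ell\Omega\tau}}\|u\|,\qquad\|u'\|_B\le e^{-\ell}e^{\sqrt{8\ell\Omega\tau}}\|u\|.$$

*Proof.* Let
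$$D_\ell(s)=\exp\Big(-\frac{2\ell\Omega}{s+\Omega}\Big). \tag{7}$$
Both $D_\ell$ and $D_\ell^{-1}$ lie in $\mathcal H_\infty$. Moreover, $|D_\ell(j\omega)|\le1$ on $\mathbb R$ and $|D_\ell(j\omega)|\le e^{-\ell}$ on $B$. Put $u'=D_\ell\Gamma_\tau D_\ell^{-1}u$, which agrees with $u$ on $[0,\tau]$ by causality.

For $\rho>0$, Plancherel's theorem on the line $\operatorname{Re}s=\rho$ gives
$$\|\Gamma_\tau D_\ell^{-1}u\|\le e^{\rho\tau}\|e^{-\rho t}D_\ell^{-1}u\|\le e^{\rho\tau+2\ell\Omega/\rho}\|u\|.$$
Choosing $\rho=\sqrt{2\ell\Omega/\tau}$ proves both bounds. ∎

The next lemma is a form of the classical two-constants theorem.

**Lemma 5.** Let $F\subset B$ be symmetric, $\sigma\ge\Omega$ and $0<\kappa\le1$. If $x\in\mathcal L_2$ satisfies $\|x\|\le M$ and $\|x\|_F\le\kappa M$, then
$$|\Lambda_\sigma x|\le\sqrt2\,M\kappa^{|F|/(2\pi\sigma)} .$$

*Proof.* Let $q$ be outer, with modulus $1$ on $F$ and $\kappa$ elsewhere. Then $\|qx\|\le\sqrt2\kappa M$ and $q(\sigma)=\kappa^{1-\theta}$, where
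$$\theta=\frac1\pi\int_F\frac{\sigma\,d\omega}{\sigma^2+\omega^2}\ge\frac{|F|}{2\pi\sigma}.$$
The claim follows from $q(\sigma)|\Lambda_\sigma x|=|\Lambda_\sigma(qx)|\le\|qx\|$. ∎

**Proposition 3.** Let $F\subset B$ be symmetric with $|F|>0$. For $\sigma\ge\Omega$ and $T>0$, set
$$N=\frac{192\pi\Omega}{|F|},\qquad\ell=\frac{N^4\sigma^2T}{32\Omega}.$$
Let $H$ be a system with $\|H\|\le g$ and $L:=\operatorname{Lip}_{N^3T}(H)<\infty$. Suppose that for all $z\in\mathcal L_2$ and $M\ge0$,
$$\|z\|\le M,\quad\|z\|_B\le e^{-\ell}M\quad\Longrightarrow\quad\|Hz\|_F\le ge^{-\ell/3}M. \tag{8}$$
Then for all $u,v\in\mathcal L_2$,
$$|\Lambda_\sigma\Gamma_T\Delta_H(u,v)|\le(4L+7g)\,e^{-\sigma T}(\|u\|+\|v\|).$$

*Proof.* Put
$$m=\|u\|+\|v\|,\qquad r=\sqrt{8\ell\Omega T}=\tfrac12N^2\sigma T,\qquad M=e^{Nr}m .$$
Use Lemma 4 to continue $u$ from time $T$ and $v$ from time $N^2T$. The continuations satisfy $\|u'\|\le e^r\|u\|$ and $\|v'\|\le e^{Nr}\|v\|$. Each of $u'$, $v'$ and $u'+v'$ satisfies the premise of (8).

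Let $d=\Delta_H(u',v')$. The choice of $N$ gives $\ell|F|/(6\pi\sigma)=2Nr$. Applying Lemma 5 to the three terms of $d$, with $\kappa=e^{-\ell/3}$ and norm bound $gM$, we obtain
$$|\Lambda_\sigma d|\le3\sqrt2\,gMe^{-2Nr}\le5gme^{-Nr}. \tag{9}$$

By causality, $\Gamma_Td=\Gamma_T\Delta_H(u,v)$. It remains to bound the contribution of $t>T$ to $\Lambda_\sigma d$. We use that $|\Lambda_\sigma x|\le e^{-\sigma\tau}\|x\|$ whenever $x$ vanishes on $[0,\tau]$.

- On $(T,N^2T]$, write $d=[H(u'+v')-Hu']-Hv'$. Since $v'=v$ up to time $N^2T$, this piece has norm at most $2Lm$. It contributes at most $2Lme^{-\sigma T}$.
- On $(N^2T,N^3T]$, write $d=[H(u'+v')-Hv']-Hu'$. This piece has norm at most $2Le^rm$. It contributes at most $2Lme^{r-2r}=2Lme^{-r}$.
- On $(N^3T,\infty)$, use $\|d\|\le2gM$. This piece contributes at most $2gMe^{-2Nr}=2gme^{-Nr}$.

Adding these bounds to (9), and using $Nr\ge r\ge\sigma T$, completes the proof. ∎

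To apply the proposition, fix $\epsilon\in(0,1]$ such that $F=\{w\mu\ge\epsilon\}$ has positive measure. This set is symmetric and lies in $B$. In the setting of Lemma 3, suppose that $\delta\le e^{-\ell}$ and that $z$ satisfies the premise of (8). Then (6) gives
$$\eta\epsilon\|H_\eta z\|_F^2\le(6\gamma e^{-\ell}+e^{-2\ell}+4\delta)M^2\le11\gamma e^{-\ell}M^2. \tag{10}$$
We set $g=6\gamma/\sqrt\epsilon$.

*Proof of Theorem 2(a).* Take $\gamma=\max\{1,\|P\|\}$, $\eta=1/(2\gamma)$ and $H=H_\eta$. Since $\delta=0$, (10) shows that (8) holds for every $\ell>0$. Fix $u$, $v$ and $T$, and define
$$\Phi(s)=\int_0^Te^{s(T-t)}\Delta_H(u,v)(t)\,dt .$$
This function is entire, of exponential type, and bounded on $\operatorname{Re}s\le0$.

The horizon $N^3T$ in Proposition 3 does not depend on $\sigma$. Hence $\Phi(\sigma)=O(\sigma^{-1/2})$ as $\sigma\to+\infty$. The Phragmén–Lindelöf theorem, applied in the two right quadrants, shows that $\Phi$ is bounded. By Liouville's theorem it is constant, and therefore zero.

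Thus $\Delta_H(u,v)=0$ on $[0,T]$. As $T$ is arbitrary, $H$ is linear, and so is $P$. ∎

*Proof of Theorem 3.* Let $\ell=\log(1/\delta)$ and $P\in\mathcal P(\gamma,\delta)$. Take $\eta=e^{-\ell/3}/(2\gamma)$. If $z$ satisfies the premise of (8), then (10) and Lemma 3 give
$$\|H_\eta z\|_F\le5\gamma\epsilon^{-1/2}e^{-\ell/3}M,\qquad\|Pz-H_\eta z\|\le\gamma\eta\|H_\eta z\|\le\gamma e^{-\ell/3}M .$$
So $P$ itself satisfies (8). Apply Proposition 3 with $T=32\Omega\ell/(N^4\sigma^2)$. The part of $\Delta_P(u,v)$ after time $T$ contributes at most $2\gamma e^{-\sigma T}(\|u\|+\|v\|)$. Hence
$$\nu_\sigma(P)\le(6\gamma+7g)\,e^{-\sigma T}\le\frac{48\gamma}{\sqrt\epsilon}\,\delta^{32\Omega/(N^4\sigma)} .$$

For the lower bound, take $Pu=\frac13D_\ell\operatorname{abs}(u)$, with $D_\ell$ as in (7). Then $\|Pu\|_B\le\delta\|u\|/3$. Since $\Pi_{22}\le0$, the left-hand side of (1) is at most
$$\|Pu\|_B^2+2\|Pu\|_B\|u\|\le\delta\|u\|^2 .$$
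So $P\in\mathcal P(\gamma,\delta)$. For $u(t)=e^{-\sigma t}(1,0,\dots,0)^T$, we have $\Delta_P(u,-u)=-\frac23D_\ell u$ and $|\Lambda_\sigma u|=\|u\|$. Therefore $\nu_\sigma(P)\ge\frac13D_\ell(\sigma)\ge\frac13\delta^{2\Omega/\sigma}$. ∎

### 4.3 Proof of Theorem 2(b)

We show that $P$ is incrementally stable, so that Theorem 1 applies. Step 2 uses a linearization device going back to Lindenstrauss (1964). Step 3 uses the spectral averaging of Arveson (1974).

Let $\lambda(r)$ be the Lipschitz constant of $P$ on the closed ball of radius $r$. By time invariance, $P$ extends to signals with support bounded below, and then by continuity to $\mathcal L_2(\mathbb R)$. Causality, the constants $\lambda(r)$ and the IQC are preserved. Put
$$B_0=\{w>0\},\qquad V=\{x\in\mathcal L_2(\mathbb R):\ \hat x=0\text{ on }B_0\}.$$

*Step 1: $P$ maps $V$ into $V$.* Let $z\in V$, $y=Pz$ and $y_\eta=P(z+\eta Ky)$. For $\eta\ge0$, the IQC reads
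$$\int wQ_\omega(\hat y_\eta,\eta K\hat y)\,d\omega\le0 .$$
At $\eta=0$, this gives $\int w\,\hat y^*\Pi_{11}\hat y\,d\omega\le0$. For $\eta>0$, drop the nonnegative $\Pi_{11}$ term, divide by $\eta$ and let $\eta\to0$. Since $y_\eta\to y$, this gives $\operatorname{Re}\int w\,\hat y^*\Pi_{12}K\hat y\,d\omega\le0$. With $\Pi_{22}\le0$ and (3), we obtain
$$\|y\|_{w\mu}^2\le\int wQ_\omega(\hat y,K\hat y)\,d\omega\le0 .$$
Hence $y\in V$.

*Step 2: linear interpolation.* Fix $u,v\in V$, and put $r_T=\|\Gamma_Tu\|+\|\Gamma_Tv\|+2$. We construct a bounded linear operator $A$ on $\mathcal L_2(\mathbb R)$ with
$$AV\subset V,\qquad Av=P(u+v)-Pu,\qquad\|\Gamma_TAx\|\le\lambda(r_T)\|\Gamma_Tx\| \tag{11}$$
for all $x$ and all $T\le\infty$.

Choose increasing finite-dimensional subspaces $Z_k\subset V$ that contain $v$ and have dense union. Let $p_k$ be a smooth probability density on $Z_k$, supported in the ball of radius $1/k$. Define a smooth map $P_k:Z_k\to V$ and a linear map $A_k:Z_k\to V$ by
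$$P_k(x)=\int_{Z_k}P(u+x+\xi)\,p_k(\xi)\,d\xi,\qquad A_k=\int_0^1P_k'(tv)\,dt .$$
By causality of $P$, the map $A_k$ satisfies the inequality in (11) on $Z_k$. Also,
$$A_kv=P_k(v)-P_k(0)\to P(u+v)-Pu .$$
Along a diagonal subsequence, $A_kx$ converges weakly for every $x\in\bigcup_kZ_k$. The limit extends by continuity to an operator $A:V\to V$ that satisfies (11) on $V$.

By Lemma 2(b), for each finite $T$ the map $\Gamma_Tx\mapsto\Gamma_TAx$, $x\in V$, extends uniquely to $\Gamma_T\mathcal L_2(\mathbb R)$. These extensions are consistent as $T$ varies, and their norms are at most $\lambda(r_\infty)$. Together they define the required operator, which is causal by (11).

*Step 3: $A$ commutes with shifts.* Extend $A$ and $V$ to complex signals. Fix $\beta\ne0$. Since $B_0$ is bounded and open, there are nonempty open intervals $J$ and $U\ni\beta$ with $J\cap B_0=\emptyset$ and $J+U\subset B_0$.

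For $\chi\in C_c^\infty(U)$, choose the Schwartz function $\varphi$ with $\int\varphi(\tau)e^{j\omega\tau}d\tau=\chi(\omega)$. Define the bounded causal operator
$$A_\chi x=\int\varphi(\tau)\,S_{-\tau}AS_\tau x\,d\tau .$$
If $x$ has spectrum in $J$, then $A_\chi x$ has spectrum in $J+U$. Indeed, for a rank-one operator $a\langle b,\cdot\rangle$ in place of $A$, the transform of $A_\chi x$ is
$$\hat a(\omega')\int\chi(\omega'-\omega)\,\hat b(\omega)^*\hat x(\omega)\,d\omega .$$
The general case follows by dominated convergence, since $A$ is a strong limit of uniformly bounded finite-rank operators.

Such an $x$ lies in $V$, so $A_\chi x$ also lies in $V$. Having spectrum in $B_0$ as well, $A_\chi x$ is zero. Causality and Lemma 2(b) then give $A_\chi=0$.

Consequently, for all $x$ and $x'$, the bounded continuous function $\tau\mapsto\langle x',S_{-\tau}AS_\tau x\rangle$ has its Fourier transform supported at $0$. It is a bounded polynomial, and hence constant.

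*Step 4: conclusion.* By Step 3, $\|\Gamma_TA\|$ is the same for all finite $T$. As $r_T\le3$ for sufficiently negative $T$, we get $\|A\|\le\lambda(3)$. Therefore
$$\|\Gamma_T(P(u+v)-Pu)\|\le\lambda(3)\|\Gamma_Tv\|$$
for all $u,v\in V$ and $T\in\mathbb R$. Both sides depend continuously on $(\Gamma_Tu,\Gamma_Tv)$. By Lemma 2(b), the inequality holds for all $u,v\in\mathcal L_2(\mathbb R)$. Thus $P$ is incrementally stable, and it is linear by Theorem 1. ∎

### 4.4 Useful Corollaries

The first corollary identifies the finite-frequency NI class under either regularity assumption.

**Corollary 1.** Let $P$ be stable and locally Lipschitz, or time-invariant and Lipschitz on bounded sets. If (4) holds on a single band $0<\underline\Omega<\bar\Omega<\infty$, then $P$ is linear.

If such a $P$ is time-invariant, it is NI in the sense of Zhao et al. (2021) if and only if it is LTI, with a transfer function in $\mathcal H_\infty$ satisfying $j(P(j\omega)-P(j\omega)^*)\ge0$ for almost all $\omega>0$.

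*Proof.* Linearity follows from Theorem 2 and Section 3.1. A bounded linear operator on $\mathcal L_2$ that commutes with the shifts is multiplication by an $\mathcal H_\infty$ function (Partington, 2004). For such an operator, (4) extends to $\mathcal L_2(\mathbb R)$ by shift invariance and density. It is then equivalent to the pointwise inequality on the band. ∎

Theorem 1 of Zhao et al. (2021) assumes that both systems in the loop are NI and locally Lipschitz. By Corollary 1, both are linear.

The second corollary also covers unbounded bands, such as $|\omega|\ge\Omega$.

**Corollary 2.** Let $E$ be a symmetric set such that $E$ and its complement have positive measure. An incrementally stable system $P$ is linear if, for some $\alpha>0$, either
$$\|Pu\|_E\le\alpha\|u\|_E\quad\forall u\in\mathcal L_2,\qquad\text{or}\qquad\operatorname{Re}\int_E\hat u^*\widehat{Pu}\,d\omega\ge0\quad\forall u\in\mathcal L_2 .$$

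*Proof.* Apply Theorem 1 with $w=\mathbf 1_E$. ∎

**Remark 2.** These results do not exclude a single inequality that blends different properties over the whole axis, as in Griggs et al. (2009). They show that, for a nonlinear incrementally stable system, the blend cannot be split into separate band inequalities. Nor do they affect gains that restrict the input class but measure the whole output (Krebbekx, Tóth & Das, 2026).

## 5 Examples

### 5.1 State-Space Systems

The next lemma gives a test for the regularity required in Theorem 2(b).

**Lemma 6.** Consider
$$\dot x=f_0(x)+f_1(x)u,\qquad y=h(x),\qquad x(0)=0,$$
where $f_0,f_1,h$ are $C^1$, $f_0(0)=0$, $h(0)=0$, and $f_0'(0)$ is Hurwitz. Suppose that $\sup_t|x(t)|$ and $\|x\|$ are bounded on each bounded set of $\mathcal L_2$ inputs. Then $u\mapsto y$ is Lipschitz on bounded sets.

*Proof.* Let $x,\tilde x$ correspond to inputs $u,\tilde u$ in a fixed ball. Put $\xi=x-\tilde x$ and $W=\xi^TX\xi$, where $f_0'(0)^TX+Xf_0'(0)=-3I$.

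The nonlinear part of $f_0$ contributes at most $|\xi|^2$ to $\dot W$ when both states are near the origin. Otherwise it contributes at most a constant times $W$. Young's inequality for the input terms then gives
$$\dot W\le-|\xi|^2+k\big(|x|^2+|\tilde x|^2+|u|^2\big)W+k|u-\tilde u|^2,$$
where $k$ depends only on the ball. The coefficient of $W$ has a uniformly bounded integral. Gronwall's inequality bounds $\sup_tW$, and then $\|\xi\|^2$, by a constant times $\|u-\tilde u\|^2$. Finally, $h$ is Lipschitz on bounded sets. ∎

**Example 1.** Zhao et al. (2021, Example 1) present
$$\dot x_1=x_2-u,\qquad\dot x_2=-3x_1-\psi(x_2)+u,\qquad y=x_2,\qquad\psi(a)=\frac a{1+a^2},$$
as an NI system. We show that it violates (4) on every band.

Its linearization is Hurwitz. Put $E=3x_1^2+x_2^2$ and $U=2E+x_1x_2/(1+E)$, so that $U\ge E$. For $u=0$,
$$\dot U=-4x_2\psi+\frac{x_2^2-3x_1^2-x_1\psi}{1+E}+\frac{2x_1x_2}{(1+E)^2}\,x_2\psi\le-\frac E{2(1+E)} .$$
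Here we used $2|x_1x_2|\le(1+E)^2$, $2|x_1\psi|\le x_1^2+x_2^2$ and $x_2\psi\ge x_2^2/(1+E)$.

The input adds at most $k|u|\sqrt E$ to $\dot U$, for a constant $k$. Hence
$$\dot U\le-\frac E{4(1+E)}+k^2u^2(1+U).$$
It follows that $1+U\le e^{k^2\|u\|^2}$, and integration then bounds $\int_0^\infty E\,dt$. So Lemma 6 applies.

The system is nonlinear. If doubling $u$ doubled $y$, it would double $x_1$ as well. This would force $\psi(2y)=2\psi(y)$, and so $y\equiv0$, which fails for $u=e^{-t}$. The claim follows from Corollary 1.

**Example 2.** The system $\dot y=-y-\tanh y+u$, $y(0)=0$, is nonlinear and has incremental gain at most one. It has CCW dynamics, since
$$\int_0^Tu\dot y\,dt=\int_0^T\dot y^2dt+\tfrac12y(T)^2+\log\cosh y(T).$$
Moreover, $\dot y\in\mathcal L_2$ and $\int_0^\infty u\dot y\,dt>0$ for every nonzero $u\in\mathcal L_2$. By Corollary 1, it is not NI.

This contradicts Lemma 3 of Zhao et al. (2021), which derives the NI property from these hypotheses and is the basis of their example. The argument there yields a band for each input, whereas (4) requires one band for all inputs.

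### 5.2 Role of the Regularity Assumptions

**Example 3.** Let $n=1$ and $k_u(t)=e^{-t}\tanh u(t)$. Define
$$Pu=\frac1{s+1}\,u+\frac s{(s+1)^2}\,(k_u*u).$$
We have $\int|k_u|\,dt\le1$ and $\int|k_u-k_v|\,dt\le\|u-v\|$. So $P$ is a stable causal system that is Lipschitz on bounded sets. It is nonlinear, because its second term is nonzero and even in $u$.

For $\omega>0$, the modulus of $j\omega/(j\omega+1)^2$ equals $-\operatorname{Im}(j\omega+1)^{-1}$. Hence $\operatorname{Re}(\hat u^*j\omega\widehat{Pu})\ge0$ pointwise, and $P$ is NI. Thus local Lipschitz continuity cannot be omitted from Theorem 2(a), and time invariance cannot be omitted from Theorem 2(b).

## 6 Conclusions and Future Directions

For separating multipliers and incrementally stable systems, the Paley–Wiener integral decides exactly whether a frequency-weighted IQC admits nonlinear behaviour. On a bounded band the obstruction persists under weaker Lipschitz assumptions, and for incrementally stable systems it is robust to small errors. A nonlinear NI theory with this regularity therefore cannot rest on finite-band inequalities. If it is to include smooth nonlinear springs, Proposition 1 singles out the CCW weighting among bounded weights.

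Our proofs use inputs of arbitrarily large energy, so they do not cover constraints imposed only on bounded sets of inputs. We have not determined whether continuity can replace the Lipschitz assumption in Theorem 2(b). Nor have we determined whether a locally Lipschitz NI system, which is linear by Corollary 1, must be time-invariant.

## References

Angeli, D. (2006). Systems with counterclockwise input–output dynamics. *IEEE Transactions on Automatic Control*, 51, 1130–1143.

Arveson, W. (1974). On groups of automorphisms of operator algebras. *Journal of Functional Analysis*, 15, 217–243.

Chaffey, T. (2022). A rolled-off passivity theorem. *Systems & Control Letters*, 162. arXiv:2108.07634.

Dym, H., & McKean, H. P. (1976). *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press.

Forbes, J. R., & Damaren, C. J. (2010). Hybrid passivity and finite gain stability theorem: Stability and control of systems possessing passivity violations. *IET Control Theory & Applications*, 4, 1795–1806.

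Ghallab, A. G., & Petersen, I. R. (2022). Negative imaginary systems theory for nonlinear systems: A dissipativity approach. arXiv:2201.00144.

Griggs, W. M., Anderson, B. D. O., & Lanzon, A. (2007). A "mixed" small gain and passivity theorem in the frequency domain. *Systems & Control Letters*, 56, 596–602.

Griggs, W. M., Anderson, B. D. O., Lanzon, A., & Rotkowitz, M. C. (2009). Interconnections of nonlinear systems with "mixed" small gain and passivity properties and associated input–output stability results. *Systems & Control Letters*, 58, 289–295.

Han, Y., Markovic, D., Richard, A., Zielonka, W., Venkatesh, A., Wuu, C.-H., & Zollhoefer, M. (2026). No distillation needed: Single-pass real-time talking heads via acausal noise shaping. arXiv:2610.11070.

Iwasaki, T., & Hara, S. (2005). Generalized KYP lemma: Unified frequency domain inequalities with design applications. *IEEE Transactions on Automatic Control*, 50, 41–59.

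Khong, S. Z., Petersen, I. R., & Rantzer, A. (2018). Robust stability conditions for feedback interconnections of distributed-parameter negative imaginary systems. *Automatica*, 90, 310–316.

Koosis, P. (1998). *Introduction to $H_p$ Spaces* (2nd ed.). Cambridge University Press.

Krebbekx, J. P. J., Tóth, R., & Das, A. (2026). Nonlinear Bode diagrams for MIMO systems via IQCs and the generalized KYP lemma. arXiv:2611.39593.

Lanzon, A., & Petersen, I. R. (2008). Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. *IEEE Transactions on Automatic Control*, 53, 1042–1046.

Lindenstrauss, J. (1964). On nonlinear projections in Banach spaces. *Michigan Mathematical Journal*, 11, 263–287.

Megretski, A., & Rantzer, A. (1997). System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 42, 819–830.

Paley, R. E. A. C., & Wiener, N. (1934). *Fourier Transforms in the Complex Domain*. American Mathematical Society.

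Partington, J. R. (2004). *Linear Operators and Linear Systems*. Cambridge University Press.

van den Eijnden, S., Chen, C., Scheres, K., Chaffey, T., & Lanzon, A. (2025). On phase in scaled graphs. arXiv:2504.21448.

Willems, J. C. (1971). *The Analysis of Feedback Systems*. MIT Press.

Wise, G. L., Traganitis, A. P., & Thomas, J. B. (1977). The effect of a memoryless nonlinearity on the spectrum of a random process. *IEEE Transactions on Information Theory*, 23, 84–89.

Zhao, D., Chen, C., & Khong, S. Z. (2021). A frequency-domain approach to nonlinear negative imaginary systems analysis. arXiv:2109.15126. Statement numbers refer to the arXiv version.
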